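# A Conditional Quadratic Lower Bound for the Shortest Connection Game on Cactus Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Shortest Connection Game two players move alternately through a directed graph until their paths meet, and each pays for its own edges. Darmann, Pferschy and Schauer compute the equilibrium in $O(n^2)$ time on cactus graphs when both paths are required to be simple.

We show that the exponent 2 is optimal unless satisfiability of general Boolean circuits of subexponential size can be decided exponentially faster than by exhaustive search. In particular, it is optimal under the Strong Exponential Time Hypothesis. A deterministic algorithm with running time $n^2/(\log n)^{\omega(1)}$ would already imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. We also prove that the problem is $\mathsf P$-complete. All three results hold for acyclic bipartite cactus graphs of maximum degree three in which two edges have cost 1 and all others have cost 0.

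**Keywords:** shortest connection game, cactus graph, fine-grained complexity, circuit satisfiability, P-completeness

## 1. Introduction

Shortest Connection Game, introduced by Darmann, Pferschy and Schauer [4], is played on a directed graph with $n$ vertices and nonnegative edge costs. Player $A$ starts at a vertex $s$ and player $B$ at a vertex $t$. In each *round*, first $A$ and then $B$ moves along an outgoing edge and pays its cost. Play stops when one player enters a vertex that the other has visited, starting vertices included. Each player wants to pay as little as possible.

Passing is not allowed, and moves are subject to the following rules.

> **(R1)** A move is legal only if the play can still be continued to a meeting.
>
> **(R2)** No edge is traversed twice.

A third rule is optional.

> **(R3)** No player returns to a vertex of its own path.

The game is hard on most of the graph classes examined in [4]. Apart from trees, the exception is the class of *cactus graphs*, in whose underlying undirected graph no edge lies on two cycles. For these graphs, with (R3) imposed, [4] gives a dynamic program over pairs of positions that runs in $O(n^2)$ time.

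A cactus has only $O(n)$ edges, and on trees the game is solved in linear time. One may therefore hope to avoid the table of all pairs. We show that doing so would have major consequences for circuit satisfiability. Our graphs are acyclic, so (R2) and (R3) hold automatically.

### 1.1. Game Theoretic Setting

The game is finite and has perfect information. Its solution is the subgame perfect equilibrium found by backward induction. Following [4], a player who is indifferent makes the choice that is cheapest for the opponent. We write $(c(A),c(B))$ for the resulting costs.

> **Shortest Connection Game**
>
> **Input:** A directed graph with nonnegative edge costs, vertices $s,t$, and bounds $C_A,C_B$.
>
> **Question:** Is $c(A)\le C_A$ and $c(B)\le C_B$?

In the instances we construct, every complete play has costs $(0,1)$ or $(1,0)$. We say that the player who pays 0 *wins*. The equilibrium costs are then $(0,1)$ exactly if $A$ has a winning strategy, and tie-breaking plays no role.

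Running times refer to a random access machine with words of logarithmic length.

### 1.2. Related Literature and Our Contribution

It is shown in [4] that the game is $\mathsf{PSPACE}$-complete on bipartite graphs and strongly $\mathsf{NP}$-hard on acyclic bipartite graphs. Without (R3) it is also strongly $\mathsf{NP}$-hard on cactus graphs. A companion game with one shared token is studied in [3]. We know of no earlier superlinear lower bound, conditional or not, for Shortest Connection Game on cactus graphs under (R3).

Quadratic lower bounds are commonly based on the Strong Exponential Time Hypothesis (SETH) [6]. It states that there is no $\varepsilon>0$ such that, for every $k$, $k$-SAT on $\nu$ variables can be solved in time $O(2^{(1-\varepsilon)\nu})$. Such reductions usually begin by listing the assignments of each half of the variables, as in Williams [10].

Abboud, Hansen, Vassilevska Williams and Williams [2] observed that reductions from richer satisfiability problems give stronger barriers. By simulating branching programs, they proved that saving every power of $\log n$ for Edit Distance would imply $\mathsf{NEXP}\not\subseteq\mathsf{NC}^1$. Abboud and Bringmann [1] made reductions of this kind much more efficient.

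We follow this approach and show that the game can simulate *unrestricted circuits*. The graphs needed are directed paths with disjoint detours and pendant edges, and only two edges have nonzero cost. One such graph with $O(NS^4)$ vertices tests a circuit of size $S$ on $N^2$ inputs (Theorem 5). For these graphs we obtain the following results.

- An $O(n^{2-\varepsilon})$ algorithm, $0<\varepsilon\le1$, would decide satisfiability of circuits with $\nu$ inputs and size $S$ in time $2^{(1-\varepsilon/2)\nu}S^{O(1)}$. This would refute SETH (Theorem 6).
- A deterministic $n^2/(\log n)^{\omega(1)}$ algorithm would imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ (Theorem 6).
- The problem is $\mathsf P$-complete (Theorem 7).

Two devices come from the reductions in [4]: a dead end that forces the opponent's move through (R1), and the use of cycle lengths to control timing. The choice of detours resembles the subset-sum games of Fearnley and Jurdziński [5], although our numbers are written in unary. The set operations that arise are the dilations, erosions, openings and closings of mathematical morphology [9]. The main new step is to evaluate a circuit with these operations and then erase the intermediate values. Linearly many such computations can then share the same detours.

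## 2. Shortest Connection Game on Paths with Detours

### 2.1. Detour Instances

A *detour of delay* $\delta$ for an edge $(u,u')$ is a directed path from $u$ to $u'$ with $\delta+1$ edges and new inner vertices. A *detour instance* is obtained from a directed path as follows.

- Some pairwise vertex-disjoint edges of the path each receive a detour of positive even delay.
- Some path vertices that lie on no detour each receive one outgoing pendant edge.
- The first vertex of the path is $t$, and $s$ is a later vertex of the path.
- Two edges have cost 1, and all others have cost 0.

The resulting graph is an acyclic bipartite cactus of maximum degree at most three.

**Proposition 1.** *Detour instances can be solved in $O(n^2)$ time.*

**Proof.** This is a special case of the result of [4], and it has a short direct proof. The game ends exactly when $B$ enters $s$. Hence a subgame is determined by the two current vertices and the player to move. These $O(n^2)$ states form an acyclic graph of outdegree at most two. Delete the states from which the end cannot be reached and apply backward induction. ∎

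The players influence each other only through timing. We will measure it by an integer, the *offset*. A detour of delay $\delta$ raises the offset by $\delta$ if $A$ takes it, and lowers it by $\delta$ if $B$ takes it.

Suppose that $X$ is the set of offsets at which $A$ wins after such a choice. The winning set before the choice is

$$
D_\delta X=\{z: z\in X\text{ or }z+\delta\in X\}
$$

if the choice is $A$'s, and

$$
E_\delta X=\{z: z\in X\text{ and }z-\delta\in X\}
$$

if it is $B$'s. Both $D_0$ and $E_0$ are the identity.

**Example 1.** Let the offset be 0, and let first $B$ and then $A$ decide on a detour of delay 2. Assume that the final offset 0 loses for $A$. If $B$ takes its detour, $A$ must decline and finish at $-2$. If $B$ declines, $A$ must take its detour and finish at $2$. So $A$ wins exactly if both $-2$ and $2$ are winning. The two detours compute a conjunction.

### 2.2. From Schedules to Graphs

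A *schedule* consists of positive integers $N,\ell,\rho$, two sequences $\alpha_1,\dots,\alpha_{2N\ell}$ and $\beta_1,\dots,\beta_{N\ell}$ of even integers in $[0,\rho]$, and sets $K_1,\dots,K_N$ of even integers. For $1\le k\le N$ and $1\le i\le N\ell$ put

$$
X_{k,0}=K_k,\qquad X_{k,i}=D_{\alpha_{i+k\ell}}E_{\beta_i}X_{k,i-1}.
$$

We require two properties.

> **(S1)** For all $i$ and $k$, at least one of $\alpha_{i+k\ell}$ and $\beta_i$ is zero.
>
> **(S2)** All sets $X_{k,i}$, including those with $i=0$, lie in $[-\rho,\rho]$.

A schedule thus describes $N$ computations, one for each shift of $\alpha$ against $\beta$. It is *accepting* if $X_{k,N\ell}\neq\emptyset$ for some $k$.

**Theorem 2.** *From a schedule one can construct, in time $O(N\ell\rho)$, a detour instance with $\Theta(N\ell\rho)$ vertices in which every play has costs $(0,1)$ or $(1,0)$. Player $A$ wins if and only if the schedule is accepting.*

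**Proof.**

**Part 1: Construction of the Graph.** Put

$$
\sigma=12\rho,\qquad L=\ell\sigma,\qquad H=2NL+\sigma,\qquad Z=(N+1)L,\qquad T=H+Z.
$$

Start with the path

$$
t=b_T\to b_{T-1}\to\dots\to b_0\ \to\ s=a_T\to a_{T-1}\to\dots\to a_{-6T}.
$$

The vertices $a_h$ form the *track* of $A$, and the vertices $b_h$ form the track of $B$. A detour *at height $h$* on a track is a detour for the edge from index $h+1$ to index $h$. We add

- for every $\alpha_j>0$, a detour of delay $\alpha_j$ at height $j\sigma-6\rho$ on $A$'s track;
- for every $\beta_i>0$, a detour of delay $\beta_i$ at height $i\sigma-6\rho$ on $B$'s track;
- *initial detours* of delay 2 at heights $H,H+2,\dots,T-2$ on $A$'s track;
- a *final detour* of delay $4T$ for the edge $(b_0,s)$;
- a pendant edge at $a_{kL+u}$ for every $1\le k\le N$ and $u\in K_k$.

The edges $(b_0,s)$ and $(a_{-2T},a_{-2T-1})$ have cost 1. All other edges have cost 0.

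Give $a_h$ and $b_h$ the *height* $h$. The inner vertices of a detour of delay $\delta$ at height $h$ receive the heights $h+\delta,\dots,h+1$, in this order. On the tracks and their detours, a move therefore lowers the height by one, except that entering a detour changes it by $\delta-1$.

The detour for $\alpha_j$, including its ends, uses only heights in $[j\sigma-6\rho,\,j\sigma-5\rho]$. Consequently:

> $(*)$ On $A$'s side, a vertex whose height is below $H$ and within $4\rho$ of a multiple of $\sigma$ is a track vertex and lies on no detour.

In particular, the pendant edges are attached away from the detours. We have a detour instance with $\Theta(T)=\Theta(N\ell\rho)$ vertices.

**Part 2: The Reduction.**

**Observation 1.** *Player $A$ may use a pendant edge only when $B$ stands at $b_0$, and $B$ must then answer with $(b_0,s)$. Rule (R1) excludes no other moves. A play has costs $(0,1)$ if $B$ uses $(b_0,s)$, and $(1,0)$ if $B$ uses the final detour.*

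The delays on each track sum to at most $T$. So $B$ reaches $b_0$ after between $T$ and $2T$ moves, and no play lasts more than $6T+1$ rounds. The track of $A$ has $7T$ edges, so $A$ can get stuck only by using a pendant edge. If it uses none, it traverses its edge of cost 1 in a round between $3T+1$ and $4T+1$.

After $A$ uses a pendant edge, $B$ must reach $s$ in one move. Thus $B$ stands at $b_0$ or at the last inner vertex of the final detour. In the second case at least $5T$ rounds have been played, and $A$ is already past all pendant edges.

Finally, a play lasts at most $2T+1$ rounds if $B$ uses $(b_0,s)$, and at least $5T+1$ rounds otherwise. This gives the stated costs. ◇

For $0\le i\le N\ell$, let *checkpoint $i$* be the beginning of the round in which $B$ stands at $b_{i\sigma}$. Every play passes these checkpoints in decreasing order. The *offset* is the height of $A$ minus the height of $B$. Define

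$$
W_i=\bigcup_{k=1}^N\,(kL+X_{k,i}).
$$

**Observation 2.** *At checkpoint $i$, player $A$ has a winning strategy if and only if the offset belongs to $W_i$.*

We use induction on $i$. At checkpoint 0 the offset is the height of $A$. By $(*)$ it belongs to $W_0$ exactly if $A$ has a pendant edge available. If so, $A$ uses it and wins. Otherwise $B$ wins by taking the final detour.

Now let $i\ge1$ and let $z$ be the offset. Checkpoint $i-1$ is reached after $\sigma$ or $\sigma+\beta_i$ rounds, so after between $12\rho$ and $13\rho$ rounds. During this time the offset drops by at most $\rho$.

*Case 1: $z>NL+3\rho$.* The next offset exceeds $NL+\rho$, so $A$ loses by induction and (S2). Also $z\notin W_i$.

In the remaining cases the height of $A$ is at most $2NL+3\rho<H$, so the initial detours are behind $A$.

*Case 2: $z\le NL+3\rho$, and $|z-kL|>3\rho$ for all $1\le k\le N$.* The entrances of $A$'s remaining detours are at least $12\rho$ moves apart. Hence $A$ enters at most two of them before the next checkpoint, and the offset changes by an amount in $[-\rho,2\rho]$. It stays at distance more than $\rho$ from each of $L,\dots,NL$. Again $A$ loses and $z\notin W_i$.

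*Case 3: $z=kL+u$ with $1\le k\le N$ and $|u|\le3\rho$.* Put $j=i+k\ell$. By $(*)$, $A$ stands at $a_{j\sigma+u}$. It reaches $a_{j\sigma-6\rho}$ within $10\rho$ moves, whether or not it takes the detour for $\alpha_j$. Within $13\rho$ moves its height stays at least $j\sigma-16\rho$, so it does not reach the following detour.

Thus the only choices before the next checkpoint concern the detours for $\alpha_j$ and $\beta_i$. By (S1), at most one of these exists.

- If $\alpha_j>0$, player $A$ chooses between the offsets $z$ and $z+\alpha_j$.
- If $\beta_i>0$, player $B$ chooses between $z$ and $z-\beta_i$.
- Otherwise the offset remains $z$.

All these offsets are within $4\rho$ of $kL$. Since $L\ge12\rho$, they can belong to $W_{i-1}$ only through $kL+X_{k,i-1}$. By induction, $A$ wins exactly if

$$
u\in D_{\alpha_j}E_{\beta_i}X_{k,i-1}=X_{k,i}.\qquad ◇
$$

If the schedule is not accepting, then $W_{N\ell}$ is empty and $A$ loses. Otherwise choose $z\in W_{N\ell}$. This number is even, and $0<z\le NL+\rho<Z$.

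Let $A$ take exactly $z/2$ of the $Z/2$ initial detours, and no other detour before checkpoint $N\ell$. It reaches $a_H$ after $Z+z$ moves. Player $B$ has no choice before checkpoint $N\ell$, which occurs after $T-NL=Z+NL+\sigma\ge Z+z$ rounds. The offset at that checkpoint is therefore $z$, and $A$ wins by Observation 2. ∎

## 3. Evaluating Circuits with Detours

### 3.1. Three Operations on Sets

For a subset $X$ of a torsion-free abelian group and a nonzero element $\delta$, define

$$
\begin{aligned}
\mathrm{Mid}_\delta X&=X\cup\{u+\delta:\ u,\,u+2\delta\in X\},\\
\mathrm{Fill}_\delta X&=\mathrm{Mid}_\delta X\cup\{u+\delta,\ u+2\delta:\ u,\,u+3\delta\in X\},\\
\mathrm{Keep}_\delta X&=\{u\in X:\ u-\delta\in X\text{ or }u+\delta\in X\}.
\end{aligned}
$$

We call $\delta$ the *direction* of the operation. Replacing $\delta$ by $-\delta$ does not change any of the three.

**Proposition 3.** *For sets of integers and $\delta>0$,*

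$$
E_\delta D_\delta=\mathrm{Mid}_\delta,\qquad D_\delta E_\delta=\mathrm{Keep}_\delta,\qquad E_\delta E_\delta D_\delta D_\delta=\mathrm{Fill}_\delta .
$$

**Proof.** We have $z\in E_\delta D_\delta X$ exactly if both $\{z-\delta,z\}$ and $\{z,z+\delta\}$ meet $X$. We have $z\in D_\delta E_\delta X$ exactly if one of these pairs is contained in $X$. This gives the first two identities.

For the third, $z\in E_\delta E_\delta D_\delta D_\delta X$ exactly if every three-term progression of difference $\delta$ through $z$ meets $X$. For $z\notin X$, this says that $z-i\delta$ and $z+j\delta$ belong to $X$ for some $i,j\ge1$ with $i+j\le3$. ∎

### 3.2. A Reusable Circuit

A *circuit* is a list of $S$ nodes, consisting of input bits followed by gates. Each gate computes a Boolean function of two distinct earlier nodes, and the last gate is the output. Unary gates are included, since a gate may ignore an argument. Let $\Gamma(x,y,w)$ be a circuit whose inputs are divided into three nonempty strings. Dummy inputs can be added where needed.

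A *fact* is a pair $(g,b)$ of a node and a bit. On a given input it is *true* if $g$ has value $b$. It is an *input fact* if $g$ is an input node. Let $o$ denote the fact that the output has value 1.

Each gate gives four *rules* $p,q\to r$, one for each row of its truth table. The premises $p,q$ are facts about the two predecessors, and the conclusion $r$ is the resulting fact about the gate. The three facts of a rule are distinct. The fact $o$ is neither a premise nor an input fact.

We first work in the free abelian group with the following basis: an element $e_p$ for each fact, an element $f_p$ for each input fact, and one further element $v$. Every group element thus has an $e$-part, an $f$-part and a $v$-part.

A rule $p,q\to r$ has the *midpoint* $\mu=e_p+e_q$ and the *target* $\tau=2e_r$. If $r=o$, it has $\tau=2e_o+v$ as a second target. Let $U$ consist of the following $O(S)$ points.

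| Kind | Points | Range |
|---|---|---|
| fact points | $2e_p$ | facts $p\ne o$ |
| flag $F$ | $2e_o,\quad 2e_o+v$ | |
| midpoints | $\mu$ | rules |
| rule anchors | $2\tau-\mu,\quad 2\tau-\mu+v$ | rules and their targets |
| input anchors | $2e_p-f_p,\quad 2e_p-f_p-v,\quad 2e_p+2f_p,\quad 2e_p+2f_p+v$ | input facts $p$ |
| spare points | $2e_p+f_p$ | input facts $p$ |

The anchors are permanent, and the flag records that the circuit has accepted. All other points are working storage. Let $K(w)$ be the set of all anchors, except for the input anchors of the false facts about bits of $w$.

The *program for $(x,y)$* applies the following operations to a set.

1. For each input fact $p$, *load* $p$. If $p$ is a false fact about a bit of $x$ or $y$, this means applying $\mathrm{Mid}_{f_p}$ twice. Otherwise it means applying $\mathrm{Fill}_{f_p}$.
2. For each rule $p,q\to r$, in the order of the gates, apply $\mathrm{Mid}_{e_q-e_p}$. Then apply $\mathrm{Mid}_{\tau-\mu}$ for each target $\tau$ of the rule.
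3. Apply $\mathrm{Keep}_v$.

To detect the flag, fix a fact $p_0$ about a bit of $x$ and put $\delta^*=2e_o-2e_{p_0}+f_{p_0}$.

**Proposition 4.** *For all $x,y,w$ the following statements hold.*

1. *The program for $(x,y)$ maps $K(w)$ to $K(w)\cup F$ if $\Gamma(x,y,w)=1$, and to $K(w)$ otherwise. It always maps $K(w)\cup F$ to itself. In both runs all intermediate sets lie in $U$.*
2. *The set $K(w)\cup F$ contains two points with difference $\delta^*$, and $K(w)$ does not.*

**Proof.** We first identify the pairs of points to which each operation reacts.

**Observation 1.** *If two points of $U$ differ by $2f_p$ or $3f_p$, then both belong to $\{2e_p+jf_p:-1\le j\le2\}$.*

One of the points has a nonzero $f_p$-coordinate, so both have $e$-part $2e_p$. They also have the same $v$-part. As $p\ne o$, only one point with this $e$-part has $v$-part $v$, and only one has $v$-part $-v$. So the common $v$-part is zero. ◇

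**Observation 2.** *Consider a rule $p,q\to r$ with midpoint $\mu$ and a target $\tau$. The only pair $(u,u')$ in $U$ with $u'-u=2(e_q-e_p)$ is $(2e_p,2e_q)$. The only pair with $u'-u=2(\tau-\mu)$ is $(\mu,2\tau-\mu)$.*

In both cases $u$ and $u'$ have equal $f$-parts and different $e$-parts. A nonzero $f$-part determines the $e$-part of a point of $U$, so both $f$-parts vanish. Each of the two $e$-parts therefore has one of the forms

$$
2e_c,\qquad e_a+e_b,\qquad 4e_c-e_a-e_b,
$$

with distinct facts $a,b,c$. The two $e$-parts are also congruent modulo 2. This leaves three possibilities for their difference:

- $2e_c-2e_{c'}$, for two points of the first form;
- $4e_c-4e_{c'}$, for two rule anchors with the same premises;
- $\pm(4e_c-2e_a-2e_b)$, for a midpoint and a rule anchor with the same premises.

The difference $2e_q-2e_p$ occurs only in the first case. The $e$-parts are then $2e_p$ and $2e_q$, and they determine the points because $p,q\neq o$.

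The $e$-part of $2(\tau-\mu)$ is $4e_r-2e_p-2e_q$. It occurs only in the third case, with the positive sign and $\{a,b\}=\{p,q\}$. Hence $u=\mu$, which determines $u'$. ◇

Now run the program on $K(w)$ or on $K(w)\cup F$.

*Step 1.* By Observation 1, loading $p$ involves only the four points $2e_p+jf_p$, $-1\le j\le2$. Beforehand, the two inner points are absent.

If $p$ is true, the two outer points are present, and $\mathrm{Fill}$ adds $2e_p$ and the spare point. If $p$ is a false fact about $w$, all four points are absent and nothing happens. If $p$ is a false fact about $x$ or $y$, only $\mathrm{Mid}$ is applied. It adds nothing, since the outer points differ by $3f_p$. After Step 1, an input fact therefore has its point in the set exactly if it is true.

*Step 2.* Consider a rule $p,q\to r$. By induction over the gates, $2e_p$ is present exactly if $p$ is true, and likewise for $q$. By Observation 2, the first operation adds $\mu$ if both premises are true, and adds nothing otherwise. An earlier rule can have added the same midpoint only under the same condition.

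All rule anchors are present. So the subsequent operations add the targets of the rule if both premises are true, and add nothing otherwise. This continues the induction. In particular, Step 2 adds both points of $F$ if $\Gamma(x,y,w)=1$, and neither of them otherwise.

*Step 3.* Every anchor in $K(w)$ differs by $\pm v$ from another anchor in $K(w)$, and the two points of $F$ differ by $v$. No fact point, midpoint or spare point differs by $\pm v$ from a point of $U$. Thus $\mathrm{Keep}_v$ removes exactly the working storage. This proves the first statement.

For the second statement, $2e_o$ and the anchor $2e_{p_0}-f_{p_0}$ have difference $\delta^*$. Conversely, suppose that $u$ and $u+\delta^*$ are both anchors. The $f$-part of an anchor is $0$, $-f_p$ or $2f_p$ for some $p$. So $u$ must have $f$-part $-f_{p_0}$, and hence $e$-part $2e_{p_0}$. Then $u+\delta^*$ has $e$-part $2e_o$, which no anchor has. ∎

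## 4. Hardness Results for Cactus Graphs

### 4.1. The Main Reduction

We reduce from the following problem.

> **Circuit Convolution**
>
> **Input:** A circuit $\Gamma(x,y,w)$ of size $S$, and lists $x_1,\dots,x_{2N}$, $\ y_1,\dots,y_N$ and $w_1,\dots,w_N$ of bit strings of the appropriate lengths.
>
> **Question:** Are there $j,k\in\{1,\dots,N\}$ with $\Gamma(x_{j+k},y_j,w_k)=1$?

**Theorem 5.** *An instance of Circuit Convolution can be transformed in time $O(NS^4)$ into a detour instance with $n$ vertices, where $N\le n=O(NS^4)$. The equilibrium costs are $(0,1)$ for a "yes" instance and $(1,0)$ for a "no" instance.*

**Proof.** By Theorem 2, it suffices to construct a schedule with $\ell=O(S)$ and $\rho=O(S^3)$ that is accepting exactly for "yes" instances.

**Part 1: Passing to Integers.** Let $Q$ be the set of all nonzero vectors

$$
u'-u-j\delta,
$$

where $u,u'\in U$, $\ 0\le j\le3$, and $\delta$ is a direction of the program or $\delta^*$. The directions do not depend on $(x,y)$, and $|Q|=O(S^3)$.

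We need a homomorphism $\varphi$ into the even integers that vanishes on no vector of $Q$. Assign positive even values to the basis elements one at a time. Each vector of $Q$ forbids at most one value for the last basis element in its support. So we can choose all values to be at most $2|Q|+2$, and this takes $O(S^4)$ time.

The map $\varphi$ is injective on $U$ and nonzero on every direction. For $u,u'\in U$ and $0\le j\le3$ it satisfies

$$
\varphi(u')-\varphi(u)=j\,\varphi(\delta)\iff u'-u=j\delta .
$$

The operations $\mathrm{Mid}$, $\mathrm{Fill}$ and $\mathrm{Keep}$ are determined by the pairs at differences $\delta$, $2\delta$ and $3\delta$. Hence Proposition 4 remains true when each point $u$ is replaced by $\varphi(u)$ and each direction $\delta$, including $\delta^*$, by $|\varphi(\delta)|$. We make this replacement and keep the notation.

Let $\rho$ be the largest absolute value of a point of $U$ plus twice the largest direction. All original vectors have a bounded sum of absolute coefficients, so $\rho=O(S^3)$.

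**Part 2: Splitting the Program between the Players.** We encode the program for $(x,y)$ by two sequences $\alpha(x)$ and $\beta(y)$ of equal length. Each position has an *owner*, $A$ or $B$, that does not depend on $x$ or $y$. The sequence of the other player is zero at that position. An entry $\delta$ of $A$ stands for $D_\delta$, and an entry $\delta$ of $B$ stands for $E_\delta$. Positions are listed in the order in which the operations are applied.

| Instruction | Owners | Entries of $A$ | Entries of $B$ |
|---|---|---|---|
| $\mathrm{Mid}_\delta$ | $A\,B$ | $\delta$ | $\delta$ |
| $\mathrm{Keep}_\delta$ | $B\,A$ | $\delta$ | $\delta$ |
| load with direction $\delta$ | $A\,B\,A\,B\,A\,B$ | on: $\delta,\delta,0$; off: $\delta,0,\delta$ | on: $0,\delta,\delta$; off: $\delta,0,\delta$ |

The first two rows are correct by Proposition 3. If both players are on in a load, the order of application is $D,D,E,E$, which gives $\mathrm{Fill}_\delta$. If either is off, the order is $D,E,D,E$, which gives $\mathrm{Mid}_\delta$ twice.

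We set $A$ to off exactly for the false facts about $x$, and $B$ to off exactly for the false facts about $y$. Thus $\alpha(x)$ does not depend on $y$, and $\beta(y)$ does not depend on $x$. Finally, we append one position owned by $B$ with entry 0. Let $\ell=O(S)$ be the resulting length.

**Part 3: The Schedule.** Define by concatenation

$$
\alpha=\alpha(x_1)\cdots\alpha(x_{2N}),\qquad \beta=\beta(y_1)\cdots\beta(y_N),
$$

and replace the very last entry of $\beta$ by $\delta^*$. Put $K_k=K(w_k)$. Property (S1) holds because ownership depends only on the position modulo $\ell$.

The computation for shift $k$ starts with $K(w_k)$. It runs the programs for

$$
(x_{1+k},y_1),\ (x_{2+k},y_2),\ \dots,\ (x_{N+k},y_N)
$$

and then applies $E_{\delta^*}$. By Proposition 4, the current set lies in $U$ before every instruction. An instruction contains at most two operations $D_\delta$ with $\delta>0$, and $E_\delta$ only removes elements. So (S2) follows from the choice of $\rho$.

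Again by Proposition 4, the set before the last operation is $K(w_k)\cup F$ if $\Gamma(x_{j+k},y_j,w_k)=1$ for some $j$, and $K(w_k)$ otherwise. Applying $E_{\delta^*}$ leaves a nonempty set in the first case and the empty set in the second. Hence the schedule is accepting exactly for "yes" instances. ∎

### 4.2. Subquadratic Algorithms

We use the following theorem of Williams [11]. Suppose there is a superpolynomial function $\gamma$ such that, for every $c$, satisfiability of circuits with $\nu$ inputs and $\nu^c$ gates can be decided in deterministic time $2^\nu\,\mathrm{poly}(\nu^c)/\gamma(\nu)$. Then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.

**Theorem 6.** *Consider a deterministic algorithm that solves Shortest Connection Game on all detour instances.*

1. *If it runs in time $O(n^{2-\varepsilon})$ for some $0<\varepsilon\le1$, then satisfiability of circuits with $\nu$ inputs and size $S$ can be decided in time $2^{(1-\varepsilon/2)\nu}S^{O(1)}$. In particular, SETH fails.*
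2. *If it runs in time $n^2/(\log n)^{\omega(1)}$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

**Proof.** We may assume that $\nu$ is even. Split the inputs of the given circuit into halves $y$ and $w$, and add a dummy input $x$. Let $N=2^{\nu/2}$. List all assignments of the halves as $y_1,\dots,y_N$ and $w_1,\dots,w_N$, and put $x_i=0$ for all $i$.

This is a "yes" instance of Circuit Convolution exactly if the circuit is satisfiable. Theorem 5 turns it, in time $O(2^{\nu/2}S^4)$, into a detour instance with

$$
2^{\nu/2}\le n=O(2^{\nu/2}S^4).
$$

We run the algorithm on this instance with $C_A=0$ and $C_B=1$.

In the first case we obtain the stated running time. For fixed $k$, a $k$-CNF formula without repeated clauses has a circuit of size polynomial in $\nu$. So $k$-SAT is solved in time $O(2^{(1-\varepsilon/4)\nu})$ for every $k$.

In the second case, $\log n\ge\nu/2$ gives the running time $2^\nu S^{O(1)}/\nu^{\omega(1)}$. Simulating the word operations bit by bit costs only a factor polynomial in $\nu+\log S$. Williams's theorem applies. ∎

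**Remark.** Theorem 5 also covers arithmetic problems. For integers with $O(\log N)$ bits, each of the conditions $x_{j+k}=y_j+w_k$ and $x_{j+k}>y_j+w_k$ has a circuit of size $O(\log N)$. The first gives Convolution-3SUM [8], and the second a decision version of $(\min,+)$-convolution. Each therefore reduces to one detour instance with $O(N\log^4N)$ vertices.

**Remark.** The conclusions of Theorem 6 also follow from an algorithm that approximates $c(A)$ within any factor, since $c(A)$ is 0 or 1. Nor do they depend on the presence of zero costs. If the costs 0 and 1 are replaced by 1 and $n$, the winner of a play pays less than $n$ and the loser at least $n$. Backward induction then selects the same winner.

### 4.3. P-completeness

**Theorem 7.** *Shortest Connection Game on detour instances is $\mathsf P$-complete under logarithmic-space reductions.*

**Proof.** Membership follows from Proposition 1. For hardness we use the problem of evaluating a circuit on a given input $x$, which is $\mathsf P$-complete [7]. It is the case $N=1$ of Circuit Convolution, with $x_1=x_2=x$ and dummy inputs $y,w$.

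We replace the greedy choice of $\varphi$ in Theorem 5 by a formula. Number the basis elements $1,\dots,d$. Before the passage to integers, every point of $U$ and every direction has at most four nonzero coefficients. Their absolute values sum to at most 9 for a point and at most 5 for a direction. So a vector $u\in Q$ has at most 12 nonzero coefficients $u_i$, and $\sum_i|u_i|\le33$.

Put $M=34d^{11}$ and map the $i$-th basis element to $2\sum_{j=0}^{11}i^jM^j$. For $u\in Q$ we get

$$
\varphi(u)=2\sum_{j=0}^{11}m_jM^j,\qquad\text{where } m_j=\sum_i u_i\,i^j\ \text{ and }\ |m_j|<M .
$$

Since Vandermonde matrices are invertible, the $m_j$ are not all zero. The first nonzero one is not divisible by $M$, so $\varphi(u)\ne0$.

All numbers in the construction remain polynomially bounded in $S$. Each entry of the schedule and each edge of the graph can now be generated with a constant number of counters and arithmetic on $O(\log S)$-bit integers. The reduction therefore needs only logarithmic space. ∎

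## 5. Conclusion

Under SETH, and even under the corresponding hypothesis for general circuits of subexponential size, the $O(n^2)$ algorithm of [4] for simple paths on cactus graphs has the optimal exponent. Improving it deterministically by more than every power of $\log n$ would prove $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. It also has no counterpart in $\mathsf{NC}$ unless $\mathsf P=\mathsf{NC}$. These obstacles come from timing alone: in our instances the meeting point is known in advance, and the only question is which player pays one unit.

Two questions remain. Our results leave room for saving a fixed power of $\log n$, and it would be interesting to know how much can be saved on general cactus graphs. The construction also relies on edge directions, since in an undirected graph a player could enter an unused detour from its far end. We do not know whether the same bounds hold for undirected cactus graphs under (R3).

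## References

[1] A. Abboud, K. Bringmann. Tighter connections between Formula-SAT and shaving logs. *Proceedings of ICALP*, 2018. arXiv:1804.08978.

[2] A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. *Proceedings of STOC*, 2016. arXiv:1511.06022.

[3] A. Darmann, U. Pferschy, J. Schauer. On the shortest path game. *Discrete Applied Mathematics* 217 (2017), 3–18.

[4] A. Darmann, U. Pferschy, J. Schauer. The shortest connection game. *Discrete Applied Mathematics* 231 (2017), 139–154. arXiv:1511.07847.

[5] J. Fearnley, M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation* 243 (2015), 26–36.

[6] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62 (2001), 367–375.

[7] R. E. Ladner. The circuit value problem is log space complete for P. *SIGACT News* 7 (1975), 18–20.

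[8] M. Pătraşcu. Towards polynomial lower bounds for dynamic problems. *Proceedings of STOC*, 2010.

[9] J. Serra. *Image Analysis and Mathematical Morphology*. Academic Press, 1982.

[10] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348 (2005), 357–365.

[11] R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM Journal on Computing* 42 (2013), 1218–1244.
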